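\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\DFA}{\mathsf{D}_{\mathrm{FA}}}
\newcommand{\DML}{\mathsf{D}_{\mathrm{ML}}}
\newcommand{\PFA}{P^{(M)}_{\varepsilon,\mathrm{FA}}}
\newcommand{\PML}{P^{(M)}_{\varepsilon,\mathrm{ML}}}
\setlist[enumerate]{label=\emph{\roman*})}

\begin{document}

\title{First-Arrival Detection over Molecular Timing Channels: An Exact Optimality Criterion and the Delay Needed for Full Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-shot binary signaling in which $M$ particles are released together at time $0$ or $\Delta$. The diversity gain of a detector is the exponent of its error probability in $M$. The first arrival (FA) detector is known to match the maximum-likelihood (ML) detector when the propagation density has zero mode. For positive mode, its near-optimality has rested on numerical evidence. For any density that is positive on an interval starting at zero and vanishes elsewhere, we give a necessary and sufficient condition for the two gains to be equal. For positive unimodal densities on the half-line, we find the sharp condition at the origin which guarantees, whatever the tail, that the ratio of the two error probabilities tends to one for all $\Delta$ outside a set of finite measure. For L\'evy and inverse Gaussian propagation the gains are never equal. We bound their gap for every $\Delta$ and find its exact, exponentially small, asymptotics as $\Delta\to\infty$. Finally, for bounded, continuous, positive densities on the half-line, we determine the best gain at every mean decision delay. A finite mean delay suffices to attain the ML gain.
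\end{abstract}

\section{Introduction}

In a molecular timing channel the message determines when particles are released, and the receiver observes when they arrive. The travel time acts as positive additive noise. It is L\'evy distributed under free diffusion \cite{optdet}, and inverse Gaussian (IG) under diffusion with drift \cite{sri}. Releasing many particles at once can make the error probability exponentially small in their number. Murin, Chowdhury, Farsad, and Goldsmith \cite{source} named the exponent the {\em system diversity gain}.

The maximum-likelihood (ML) detector has the largest gain, $\DML$, but it uses every arrival. The first arrival (FA) detector uses only the earliest one. For release times $0$ and $\Delta$ and noise distribution function $F$, it is shown in \cite[Thm.~2]{source}, under unimodality assumptions, that $\DFA=-\log(1-F(\Delta))$. By \cite[Thm.~3]{source}, the two detectors are equivalent if the mode of the noise is at the left end of its support. For the L\'evy and IG densities, whose modes are positive, the two gains were observed numerically to be close. The journal version \cite{order} adds the corresponding results for the last arrival. The work \cite{optdet} compares the two exponents for L\'evy noise, finds that they differ, and notes that the ML detector then has infinite mean delay.

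These results leave three questions for densities with positive mode. When is the FA detector optimal? How much does it lose when it is not? How long must a receiver wait to recover the loss? We give the following answers.

{\em Optimality.} For any density that is positive exactly on an interval $(0,\tau)$, equality $\DFA=\DML$ is decided by the sign of one integral (Thm.~\ref{thm:criterion}). Zero mode is far from necessary. If $f$ is positive on $(0,\infty)$ and unimodal with mode $m>0$, and
\begin{equation}\label{eq:onset}
\int_0^m |\log f(z)|\,\log\frac{m}{z}\,dz<\infty,
\end{equation}
then for all $\Delta$ outside a set of finite measure even the {\em ratio} of the two error probabilities tends to one (Thm.~\ref{thm:onset}). No weaker condition on $f$ over $(0,m]$ has this consequence. Under a mild tail condition the conclusion holds for all large $\Delta$.

{\em Loss.} The L\'evy and IG densities contain a factor $e^{-c/z}$ and violate \eqref{eq:onset}. For both we prove, for every $\Delta>0$,
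\begin{equation}\label{eq:sandwich}
\DFA(\Delta)<\DML(\Delta)\le \DFA\!\left(\frac{\Delta}{1-e^{-\Delta/c}}\right).
\end{equation}
We also find the exact asymptotics of the gap as $\Delta\to\infty$, for a class of densities containing both (Thm.~\ref{thm:gap}). For L\'evy noise with scale $b$ the gap is asymptotic to $\frac12e^{-\gamma}(2/e)^{6+12\Delta/b}$, where $\gamma$ is Euler's constant.

{\em Delay.} For bounded, continuous, positive densities on $(0,\infty)$ we find the best gain at each mean decision delay (Thm.~\ref{thm:delay}). The formula of \cite{source} is the zero-delay point of this curve, and the curve reaches $\DML$ at a finite delay. For L\'evy and IG noise this delay is exponentially small as $\Delta\to\infty$.

Several of our tools are classical. Thm.~\ref{thm:criterion} rests on the convexity in Chernoff's formula \cite{chernoff}. Hayashi \cite{hayashi} studied the integrals in that formula for non-regular location families in the limit of small shifts, whereas our shifts are fixed or large. Thm.~\ref{thm:onset} adapts the argument of Borel's growth lemma \cite{hayman}, and \eqref{eq:onset} is a form of the $L\log L$ condition for maximal functions \cite{stein}. Thm.~\ref{thm:delay} uses Wald's change of measure \cite{wald} and the two-phase testing idea of Lalitha and Javidi \cite{lalitha}. Sequential tests have also been proposed for molecular receivers with synchronization errors \cite{tung}.

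Section~\ref{sec:form} sets up the model and Section~\ref{sec:gain} presents the general results. Section~\ref{sec:prof} applies them to the gamma, IG, and L\'evy densities, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

{\bf {\slshape Notation}:} Logarithms are natural, $a^+=\max\{a,0\}$, and $\log^+a=(\log a)^+$. We write $a\sim b$ if $a/b\to1$, and $\E\{U;\mathcal A\}$ for the expectation of $U$ times the indicator of the event $\mathcal A$. The symbols $\Pr_x$ and $\E_x$ refer to release time $x$. The exponential integral $E_1(t)=\int_t^\infty e^{-v}v^{-1}dv$ satisfies the standard identity
\begin{equation}\label{eq:E1}
\int_0^t\frac{1-e^{-v}}{v}\,dv=E_1(t)+\log t+\gamma .
\end{equation}

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

We use the binary model of \cite{source}. The release time $X$ is uniform on $\{0,\Delta\}$, and the arrival times are
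\begin{equation}
Y_i=X+Z_i,\qquad i=1,\dots,M,
\end{equation}
where the $Z_i$ are i.i.d.\ and independent of $X$. A sequence of detectors with error probabilities $P_\varepsilon^{(M)}$ has diversity gain
\begin{equation}
\mathsf D\triangleq\liminf_{M\to\infty}\frac{-\log P_\varepsilon^{(M)}}{M}.
\end{equation}
The ML detector is the optimal rule based on all arrivals, and the FA detector is the optimal rule based on $\min_iY_i$. For these two the limit exists, as seen below. We write $\DML(\Delta)$ and $\DFA(\Delta)$ when the spacing varies.

\begin{definition}
The FA detector is {\em asymptotically ML} at $\Delta$ if $\PFA/\PML\to1$ as $M\to\infty$.
\end{definition}

This property implies $\DFA=\DML$.

A {\em sequential detector} stops at a finite stopping time $T$ of the arrival process, and decides from the arrivals up to $T$. The {\em mean delay} of a sequence of such detectors is
\begin{equation}
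\limsup_{M\to\infty}\ \max_{x\in\{0,\Delta\}}\E_x\{(T-x)^+\}.
\end{equation}

\subsection{Random Propagation Model}

Throughout, the noise has a density $f$ that is positive and finite on $(0,\tau)$ and zero elsewhere, with $0<\Delta<\tau\le\infty$. Let $F$ be its distribution function, $S=1-F$, and $h=f/S$. Further assumptions are stated where they are used. We call $f$ {\em unimodal with mode $m>0$} if it is nondecreasing on $(0,m]$ and nonincreasing on $[m,\infty)$.

\begin{definition}\label{def:diff}
A unimodal density on $(0,\infty)$ is {\em diffusive} with parameter $c>0$ if
\[
f(z)=\exp\left(-c/z-V(z)\right),
\]
where $V$ is concave and differentiable, and $V(z)\ge-k\log(1/z)$ for some $k>0$ and all small $z$.
\end{definition}

The L\'evy and IG densities are diffusive, with $V(z)=\frac32\log z+az+\text{const}$, where $a=0$ and $a>0$, respectively. Their modes are at most $2c/3$.

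Let $W$ have the law of $Z_1-\Delta$ given $Z_1>\Delta$. Its density is $q(w)=f(w+\Delta)/S(\Delta)$ on $(0,\tau-\Delta)$. Define
\begin{align}
\ell(w)&\triangleq\log\frac{f(w)}{f(w+\Delta)},\\
I_\Delta(u)&\triangleq\int_u^{\tau-\Delta}f(w+\Delta)\,\ell(w)\,dw .
\end{align}
Since $f(w+\Delta)\ell(w)\le f(w)$, the integral is well defined in $[-\infty,1]$. Note that $I_\Delta(0)=S(\Delta)\,\E\{\ell(W)\}$.

\section{System Diversity Gain of the ML, FA, and Sequential Detectors}\label{sec:gain}

\subsection{The ML Detector}

Let $\varphi(s)=\E\{e^{s\ell(W)}\}$. This function is finite, continuous, and convex on $[0,1]$, and $\varphi(0)=1$. Chernoff's theorem \cite{chernoff} takes the following form; see also \cite[Prop.~1]{source}.

\begin{proposition}\label{prop:chernoff}
The limit defining $\DML$ exists, and
\begin{equation}\label{eq:chernoff}
\DML=-\log S(\Delta)-\log\min_{0\le s\le1}\varphi(s).
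\end{equation}
\end{proposition}

The optimal error probability is half the integral of the smaller of the two likelihoods. This minimum vanishes unless all arrivals come after $\Delta$. Hence, with i.i.d.\ copies $W_i$ of $W$,
\begin{equation}\label{eq:exact}
\PML=\tfrac12S(\Delta)^M\,\E\Big\{\min\big\{1,e^{\sum_{i=1}^M\ell(W_i)}\big\}\Big\}.
\end{equation}

\subsection{Optimality of the FA Detector}

The first theorem needs neither smoothness nor unimodality.

\begin{theorem}\label{thm:criterion}
Let $f$ be positive exactly on $(0,\tau)$, and let $0<\Delta<\tau\le\infty$.
\begin{enumerate}
\item $\DFA=-\log S(\Delta)$.
\item If $0\le u<\tau-\Delta$ and $I_\Delta(u)\ge0$, then $\DML(\Delta)\le\DFA(\Delta+u)$.
\item $\DFA=\DML$ if and only if $I_\Delta(0)\ge0$.
\item If $I_\Delta(0)>0$, the FA detector is asymptotically ML.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Comparing the first arrival with the threshold $\Delta$ gives
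\begin{equation}\label{eq:thr}
\PML\le\PFA\le\tfrac12S(\Delta)^M .
\end{equation}
Given $X=x$, the first arrival has density $Mf(y-x)S(y-x)^{M-1}$. Integrating the smaller of the two densities over $(\Delta,\Delta+r)$, where $0<r<\tau-\Delta$, gives
\[
\PFA\ge\tfrac12S(\Delta+r)^{M-1}\!\int_0^r\!\min\{f(w),f(w+\Delta)\}\,dw .
\]
The integral is positive and does not depend on $M$. Letting $M\to\infty$ and then $r\downarrow0$ proves {\em i}).

If $I_\Delta(u)\ge0$, Jensen's inequality gives, for all $s\in[0,1]$,
\[
\varphi(s)\ge\Pr\{W>u\}\,e^{s\E\{\ell(W)\mid W>u\}}\ge\frac{S(\Delta+u)}{S(\Delta)} .
\]
With \eqref{eq:chernoff} this proves {\em ii}). The case $u=0$ gives sufficiency in {\em iii}).

As $s\downarrow0$, the quotient $(e^{s\ell(W)}-1)/s$ decreases to $\ell(W)$, and it is integrable at $s=1$. By monotone convergence, $(\varphi(s)-1)/s\to\E\{\ell(W)\}$. If $I_\Delta(0)<0$, then $\varphi(s)<1$ for small $s>0$, so $\DML>\DFA$. This completes {\em iii}).

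If $I_\Delta(0)>0$, then $\sum_i\ell(W_i)\to\infty$ almost surely, and the expectation in \eqref{eq:exact} tends to one. Now \eqref{eq:thr} gives {\em iv}).
\end{IEEEproof}

\begin{remark}
For zero mode we have $\ell\ge0$, and \eqref{eq:exact} and \eqref{eq:thr} recover \cite[Thm.~3]{source}. Equality of the gains only requires $\ell\ge0$ {\em on average}. If $\tau<\infty$, the map $y\mapsto\tau+\Delta-y$ exchanges the first and last arrivals. Applying Thm.~\ref{thm:criterion} to $f(\tau-z)$ thus gives the exact criterion for the last arrival detector of \cite{order}.
\end{remark}

For large spacings, the criterion is governed mainly by how fast $f$ vanishes at the origin.

\begin{theorem}\label{thm:onset}
Let $f$ be positive on $(0,\infty)$ and unimodal with mode $m>0$.
\begin{enumerate}
\item If $\int_0^m|\log f(z)|\,dz=\infty$, then $\DFA<\DML$ for every $\Delta>0$.
\item Suppose that $\int_0^m|\log f(z)|\,dz<\infty$, that $f$ is differentiable for large $z$, and that
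\begin{equation}\label{eq:tail}
-\frac{f'(z)}{f(z)}=O\!\left(\log\frac1{f(z)}\right),\quad z\to\infty .
\end{equation}
Then the FA detector is asymptotically ML for all sufficiently large $\Delta$.
\item If \eqref{eq:onset} holds, then, with no further assumption on the tail, the FA detector is asymptotically ML for all $\Delta$ outside a set of finite Lebesgue measure.
\item If \eqref{eq:onset} fails, there is a positive unimodal density on $(0,\infty)$, proportional to $f$ on $(0,m]$, for which $\DFA<\DML$ for every $\Delta\ge m$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:onset}.
\end{IEEEproof}

\begin{remark}
Condition \eqref{eq:tail} holds for power, exponential, and Gaussian tails, and even for $\exp(-e^z)$. Under it, parts {\em i}) and {\em ii}) form a dichotomy: the FA detector has the ML gain either for all large spacings or for none. If $f(z)=\exp(-z^{-\beta})$ near zero, the first case occurs exactly when $\beta<1$. Brownian propagation corresponds to the critical value $\beta=1$.
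\end{remark}

\subsection{The Loss of the FA Detector under Diffusion}

Let $f$ be diffusive. Then $I_\Delta$ is finite and continuous on $(0,\infty)$. The term $-c/w$ in $\ell(w)$ makes $I_\Delta(u)\to-\infty$ as $u\downarrow0$. Also $I_\Delta(m)\ge0$, because $\ell\ge0$ on $[m,\infty)$. Hence $I_\Delta$ has a smallest positive zero, which we denote by $\eta=\eta(\Delta)$.

\begin{theorem}\label{thm:gap}
Let $f$ be diffusive with parameter $c$ and mode $m$.
\begin{enumerate}
\item If $\Delta/(1-e^{-\Delta/c})\ge m$, then
\begin{equation}\label{eq:etabound}
\eta\le\frac{\Delta}{e^{\Delta/c}-1},
\end{equation}
and \eqref{eq:sandwich} holds. If $m\le c$, as for the L\'evy and IG densities, this covers every $\Delta>0$.
\item As $\Delta\to\infty$,
\begin{equation}\label{eq:gap}
\DML-\DFA\sim e^{-\gamma}\,h(\Delta)\,\eta(\Delta).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
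Put $y=w+\Delta$. Concavity gives
\[
V(y)-V(w)\ge\Delta V'(y)\ge-\Delta f'(y)/f(y),
\]
and therefore
\[
\ell(w)\ge-\Delta\frac{f'(y)}{f(y)}-\frac{c\Delta}{w(w+\Delta)} .
\]
Multiply by $f(y)$ and integrate over $w>u$. If $\Delta+u\ge m$, then $f(y)\le f(\Delta+u)$ in this range, so
\[
I_\Delta(u)\ge f(\Delta+u)\left(\Delta-c\log\Big(1+\frac{\Delta}{u}\Big)\right).
\]
The right side vanishes at $u=\Delta/(e^{\Delta/c}-1)$, for which $\Delta+u=\Delta/(1-e^{-\Delta/c})\ge c$. This gives \eqref{eq:etabound}. Both inequalities in \eqref{eq:sandwich} now follow from Thm.~\ref{thm:criterion}, since $I_\Delta(0)=-\infty$. Part {\em ii}) is proved in Appendix~\ref{app:gap}.
\end{IEEEproof}

Thus, for large $\Delta$, an exponentially small increase of the spacing lets the FA detector reach the ML gain of the original spacing.

\begin{remark}
The two gains are not comparable for small $\Delta$. The total variation distance $d$ between the two laws of $Y_1$ is at least $F(m+\Delta)-F(m)\sim f(m)\Delta$. The standard inequality $d^2+(S(\Delta)\varphi(1/2))^2\le1$ gives $\DML\ge d^2/2$. For diffusive $f$ we have $\DFA=O(e^{-c/(2\Delta)})$, so $\DFA/\DML\to0$ as $\Delta\to0$.
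\end{remark}

\subsection{Sequential Detectors}

We now determine the delay needed to remove the loss at any given spacing. In this subsection $f$ is bounded, continuous, and positive on $(0,\infty)$. For $\delta\ge0$ let
\begin{equation}\label{eq:K}
K(\delta)\triangleq\int_0^\delta f(w)\ell(w)\,dw+S(\delta)\log\frac{S(\delta)}{S(\delta+\Delta)} .
\end{equation}
This function is finite and continuous, and $K(0)=\DFA$. It is nondecreasing, since for $\delta>0$
\[
\frac{K'(\delta)}{S(\delta)}=h(\delta)\log\frac{h(\delta)}{h(\delta+\Delta)}-h(\delta)+h(\delta+\Delta)\ge0 .
\]

\begin{theorem}\label{thm:delay}
Let $f$ be bounded, continuous, and positive on $(0,\infty)$. For every $\Delta>0$ and $\delta\ge0$, the largest diversity gain of sequential detectors with mean delay at most $\delta$ is
\begin{equation}\label{eq:tradeoff}
\min\{K(\delta),\,\DML\}.
\end{equation}
The least mean delay $\delta^*$ at which $\DML$ is attained is finite. It is zero if and only if $I_\Delta(0)\ge0$.
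\end{theorem}

\begin{IEEEproof}
Let $\lambda_\delta(w)=\ell(w)$ for $0<w\le\delta$, and $\lambda_\delta(w)=\log(S(\delta)/S(\delta+\Delta))$ for $w>\delta$. If nothing arrives by time $\Delta$, then
\[
\Lambda_\delta=\sum_{i=1}^M\lambda_\delta(Y_i-\Delta)
\]
is the log-likelihood ratio of the observations up to time $\Delta+\delta$. Thus, if an event $\mathcal A\subseteq\{\min_iY_i>\Delta\}$ is determined by these observations,
\begin{equation}\label{eq:change}
{\Pr}_0\{\mathcal A\}=\E_\Delta\{e^{-\Lambda_\delta};\mathcal A\}.
\end{equation}
Given $X=\Delta$, the law of large numbers gives $\Lambda_\delta/M\to K(\delta)$.

{\em Converse.} No detector has gain above $\DML$. By Markov's inequality, mean delay at most $\delta$ implies
\begin{equation}\label{eq:weak}
\liminf_{M\to\infty}{\Pr}_\Delta\{T\le\Delta+\delta'\}>0\quad\text{for all }\delta'>\delta .
\end{equation}
We use only \eqref{eq:weak}. We may assume $P_\varepsilon^{(M)}\to0$, since otherwise the gain is zero. Let $\mathcal A$ be the event that nothing arrives by $\Delta$ and the detector declares $\Delta$ by time $\Delta+\delta'$. Then $\liminf{\Pr}_\Delta\{\mathcal A\}>0$. For any $\xi>0$, \eqref{eq:change} gives
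\[
2P_\varepsilon^{(M)}\ge{\Pr}_0\{\mathcal A\}\ge e^{-M(K(\delta')+\xi)}\big({\Pr}_\Delta\{\mathcal A\}-o(1)\big).
\]
Letting $M\to\infty$, and then $\xi\downarrow0$ and $\delta'\downarrow\delta$, yields $\mathsf D\le K(\delta)$.

{\em Achievability.} Choose $\xi_M\downarrow0$ so slowly that
\[
p_M\triangleq{\Pr}_\Delta\{\Lambda_\delta<M(K(\delta)-\xi_M)\}\to0 .
\]
Choose $t_M\to\infty$ with $t_Mp_M\to0$ and, for large $M$, $\delta<t_M\le M$. The detector works as follows.
\begin{itemize}
\item If a particle arrives by time $\Delta$, it declares $0$ at once.
\item Otherwise, at time $\Delta+\delta$, it declares $\Delta$ if $\Lambda_\delta\ge M(K(\delta)-\xi_M)$.
\item If still undecided, it waits until $\Delta+t_M$ and applies the ML rule to the observations up to that time.
\end{itemize}
Given $X=\Delta$, the expected delay is at most $\delta+t_Mp_M\to\delta$. Given $X=0$, it is at most $\int_0^\Delta S(y)^Mdy+t_MS(\Delta)^M\to0$.

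The first step never errs. By \eqref{eq:change}, the second errs with probability at most $e^{-M(K(\delta)-\xi_M)}$. Let $s$ minimize $\varphi$. Using $\min\{u,v\}\le u^sv^{1-s}$, the ML rule at time $\Delta+t$ errs with probability at most
\[
\Big(\int_0^t\! f(w)^sf(w+\Delta)^{1-s}dw+S(t)^sS(t+\Delta)^{1-s}\Big)^{M},
\]
which is at most $(e^{-\DML}+S(t))^M$. Since $S(t_M)\to0$, the detector attains \eqref{eq:tradeoff}.

{\em The least delay.} Since $K(0)=\DFA$, Thm.~\ref{thm:criterion} shows that $\delta^*=0$ exactly when $I_\Delta(0)\ge0$. Otherwise the minimizer $s$ is positive. Let $K_\infty=\int_0^\infty f(w)\ell(w)dw$, a relative entropy. The last term of \eqref{eq:K} is nonnegative, so $\lim_{\delta\to\infty}K(\delta)\ge K_\infty$. If $K_\infty<\infty$, Jensen's inequality gives
\[
e^{-\DML}=\int_0^\infty f(w)e^{-(1-s)\ell(w)}dw\ge e^{-(1-s)K_\infty}.
\]
As $\DML>0$ and $s>0$, we get $\DML<K_\infty$. This also holds if $K_\infty=\infty$. Hence $\delta^*=\min\{\delta:K(\delta)\ge\DML\}$ is finite.
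\end{IEEEproof}

Detection from several early arrivals is suggested, but not analyzed, in \cite{source,order}. The first part of the next corollary shows that a sublinear number of them does not raise the gain.

\begin{corollary}\label{cor:delay}
Under the assumptions of Thm.~\ref{thm:delay}:
\begin{enumerate}
\item The optimal detector based on the first $n_M$ arrivals, where $1\le n_M=o(M)$, has gain exactly $\DFA$.
\item If $f$ is diffusive, then $\delta^*\sim e^{-\gamma}\eta(\Delta)$ as $\Delta\to\infty$. In particular, $\delta^*=O(\Delta e^{-\Delta/c})$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Since $F(\delta')>0$ for all $\delta'>0$, the time of the $n_M$-th arrival satisfies \eqref{eq:weak} with $\delta=0$. The gain is thus at most $K(0)=\DFA$, and the first arrival alone attains this. Part {\em ii}) is proved in Appendix~\ref{app:gap}.
\end{IEEEproof}

\section{Specific Propagation Profiles\\ and Numerical Results}\label{sec:prof}

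\subsection{The Gamma Distribution}

Let $f(z)\propto z^{\alpha-1}e^{-z}$ with $\alpha>1$, so that the mode is $\alpha-1>0$. Here $\ell(w)=\Delta-(\alpha-1)\log(1+\Delta/w)$ is increasing. The density of $W$ is proportional to $(w+\Delta)^{\alpha-1}e^{-w}$, so $W$ is stochastically larger than a unit exponential variable $U$. Since $\E\{\log U\}=-\gamma$ and $\E\{\log(U+\Delta)\}\le\log(1+\Delta)$, the FA detector is asymptotically ML whenever
\begin{equation}
\Delta>(\alpha-1)\big(\gamma+\log(1+\Delta)\big).
\end{equation}
For $\alpha=2$ this covers all $\Delta\ge1.5$. In that case integration by parts also gives the exact criterion:
\[
e^\Delta I_\Delta(0)=(1+\Delta)(\Delta-\log\Delta-\gamma)-e^\Delta E_1(\Delta).
\]
Its values at $\Delta=0.4$, $0.5$, and $1$ are about $-0.013$, $0.001$, and $0.249$.

\subsection{The Inverse-Gaussian Distribution}

For mean $\mu$ and shape $b$ we have $c=b/2$ and $a=b/(2\mu^2)$.

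\begin{corollary}\label{cor:IG}
For IG noise with fixed $\mu$ and $b$, as $\Delta\to\infty$,
\[
\DML-\DFA\sim e^{-2\gamma}\left(\frac{e^{\gamma-1}b\Delta}{2\mu^2}\right)^{-6\mu^2/b^2}e^{-2\Delta/b}.
\]
\end{corollary}

\begin{IEEEproof}
Uniformly in $w>0$,
\[
\frac{f(w+\Delta)}{f(\Delta)}=e^{-aw}\left(1-\frac{3w}{2\Delta}+O\Big(\frac{w+w^2}{\Delta^2}\Big)\right),
\]
so $h(\Delta)\to a$. Also uniformly,
\[
\ell(w)=a\Delta+\frac32\log\frac{\Delta}{w}-\frac cw+O\Big(\frac{1+w}{\Delta}\Big).
\]
Multiply these and integrate over $w>\eta$, recalling from \eqref{eq:etabound} that $\eta$ is exponentially small. The equation $I_\Delta(\eta)=0$ becomes
\[
\Delta-\frac{3}{2a}+\frac{3}{2a}\big(\log(a\Delta)+\gamma\big)-cE_1(a\eta)=o(1).
\]
By \eqref{eq:E1},
\[
\log\frac1{a\eta}=\gamma+\frac\Delta c+\frac{3}{2ac}\big(\log(a\Delta)+\gamma-1\big)+o(1).
\]
Substituting in \eqref{eq:gap} gives the result.
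\end{IEEEproof}

The proof also shows that the exponential rate $1/c$ in \eqref{eq:etabound} cannot be improved for the class of diffusive densities.

\subsection{The L\'evy Distribution}

For location zero and scale $b$ we have $f(z)\propto z^{-3/2}e^{-c/z}$ with $c=b/2$.

\begin{corollary}\label{cor:levy}
For L\'evy noise with fixed $b$, as $\Delta\to\infty$,
\begin{equation}\label{eq:levy}
\DML-\DFA\sim\frac{e^{-\gamma}}{2}\left(\frac2e\right)^{6+12\Delta/b},
\end{equation}
and $\delta^*\sim e^{-\gamma}\Delta\,(2/e)^{6+12\Delta/b}$.
\end{corollary}

\begin{IEEEproof}
Let $\kappa=c/\Delta$, $\theta=\eta/(\Delta+\eta)$, and $\rho(v)=v^{-1/2}e^{\kappa(1-v)}$. By \eqref{eq:etabound}, $\theta\le e^{-1/\kappa}$. The substitution $v=\Delta/(w+\Delta)$ gives $1/h(\Delta)=\Delta\int_0^1\rho(v)dv\sim2\Delta$. It also turns $I_\Delta(\eta)=0$ into
\[
\frac32\int_0^{1-\theta}\!\rho(v)\log\frac1{1-v}\,dv=\kappa\int_0^{1-\theta}\frac{\rho(v)\,v^2}{1-v}\,dv .
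\]
For $p>0$ set
\[
H_p=\int_0^1\frac{1-v^p}{1-v}\,dv=p\int_0^1v^{p-1}\log\frac1{1-v}\,dv .
\]
Expanding the exponential in $\rho$, the two sides are
\begin{align*}
&3H_{1/2}+\kappa\,(3H_{1/2}-H_{3/2})+O(\kappa^2),\\
&\kappa\,\big(\log(1/\theta)-H_{3/2}\big)+O(\kappa^2),
\end{align*}
respectively. Thus $\log(1/\theta)=3H_{1/2}(1+1/\kappa)+O(\kappa)$. Since $H_{1/2}=2-2\log2$, we obtain $\eta\sim\Delta(2/e)^{6+12\Delta/b}$. Now apply \eqref{eq:gap} and Corollary~\ref{cor:delay}.
\end{IEEEproof}

Table~\ref{tab:levy} compares \eqref{eq:levy} with the differences of the four-decimal values of $\DML$ and $\DFA$ tabulated in \cite{source}. The asymptotic formula is already close at these moderate spacings.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|}
\hline
 & $\Delta=0.5$ & $\Delta=1$ & $\Delta=1.5$\\ \hline\hline
Numerical values of \cite{source} & 0.0080 & 0.0011 & 0.0002\\ \hline
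Formula \eqref{eq:levy} & 0.0071 & 0.0011 & 0.0002\\ \hline
\end{tabular}
\caption{$\DML-\DFA$ for L\'evy noise with $b=1$.}\label{tab:levy}
\end{table}

\section{Conclusion}\label{sec:conc}

In the binary one-shot model, the FA detector has the ML diversity gain exactly when $I_\Delta(0)\ge0$. Among positive unimodal densities on the half-line that satisfy \eqref{eq:tail}, this holds for all large spacings if $\log f$ is integrable at the origin, and, when the mode is positive, for no spacing otherwise. The L\'evy and IG densities are in the second group, and we found the exact large-spacing asymptotics of their loss. For both, a sequential detector removes the loss with a finite mean delay, and the least such delay is exponentially small at large spacings.

\appendices

\section{Proof of Theorem \ref{thm:onset}}\label{app:onset}

Let $G(z)=\log(f(m)/f(z))\ge0$. This function is nonincreasing on $(0,m]$, and it is nondecreasing and unbounded on $[m,\infty)$. We have $\ell(w)=G(w+\Delta)-G(w)$. Since $G$ and $|\log f|$ differ by a bounded amount, each integral condition can be stated in terms of $G$.

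{\em Part i).} For $0<w<m$, the value $f(w+\Delta)$ lies between two positive constants. Hence $\int_0^mG=\infty$ gives $I_\Delta(0)=-\infty$, and Thm.~\ref{thm:criterion} applies.

{\em A sufficient condition.} Suppose $\int_0^mG<\infty$. For $g>0$ put
\[
J(g)=\int_0^m\Big(G(w)-\frac g2\Big)^+dw,\qquad r(g)=\frac{6J(g)}{g}+\frac1{g^2}.
\]
The function $r$ is decreasing. By dominated convergence, $g\,r(g)\to0$ as $g\to\infty$. Let $g=G(\Delta)$, where $\Delta\ge m$ is so large that $g\ge1$ and $r(g)\le m$. We claim that
\begin{equation}\label{eq:slow}
G(\Delta+r(g))\le g+1
\end{equation}
implies $I_\Delta(0)>0$.

For $w\ge m$ we have $\ell(w)\ge0$. For $w<m$,
\[
\ell(w)\ge g-G(w)\ge\frac g2-\Big(G(w)-\frac g2\Big)^+ .
\]
Moreover, $f(w+\Delta)\le f(\Delta)$ for all $w>0$, and \eqref{eq:slow} gives $f(w+\Delta)\ge f(\Delta)/e$ for $w\le r(g)$. Since $6>2e$,
\[
I_\Delta(0)\ge f(\Delta)\left(\frac{g\,r(g)}{2e}-J(g)\right)>0 .
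\]
By Thm.~\ref{thm:criterion}, it remains to verify \eqref{eq:slow} in parts {\em ii}) and {\em iii}).

{\em Part ii).} Condition \eqref{eq:tail} gives $(\log G)'(z)\le C$ for a constant $C$ and all large $z$. Thus $G(\Delta+r(g))\le ge^{Cr(g)}=g+o(1)$, and \eqref{eq:slow} holds for all large $\Delta$.

{\em Part iii).} Condition \eqref{eq:onset} implies $\int_0^mG<\infty$. For an integer $n\ge1$, let $\mathcal B_n$ be the set of $\Delta\ge m$ with $n\le G(\Delta)<n+1$ at which \eqref{eq:slow} fails. If $\Delta<\Delta'$ both lie in $\mathcal B_n$, then
\[
G(\Delta')<G(\Delta)+1<G\big(\Delta+r(G(\Delta))\big),
\]
so $\Delta'<\Delta+r(n)$. Hence $\mathcal B_n$ lies in an interval of length $r(n)$, and it suffices to show $\sum_nr(n)<\infty$. We have
\[
\sum_{n\ge1}\frac{J(n)}{n}\le\int_0^mG(w)\big(1+\log^+(2G(w))\big)\,dw .
\]
Monotonicity gives $G(w)\le w^{-1}\int_0^mG$ on $(0,m]$. Thus $\log^+(2G(w))\le C+\log(m/w)$ for a constant $C$, and the integral is finite by \eqref{eq:onset}.

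{\em Part iv).} If $\int_0^mG=\infty$, then $f$ itself works by part {\em i}). Otherwise let $\bar G(z)=z^{-1}\int_0^zG$ on $(0,m]$. This function is continuous and nonincreasing, and
\[
\int_0^m\bar G(z)\,dz=\int_0^mG(w)\log\frac mw\,dw=\infty .
\]
For $g\ge0$ define
\[
\nu(g)=\max\{z\in(0,m]:\bar G(z)\ge e(g+2)\}.
\]
Then $\nu$ is positive and nonincreasing, and
\[
\int_0^\infty\nu(g)\,dg=\int_0^m\big(\bar G(z)/e-2\big)^+dz=\infty .
\]
Let $\tilde G=G$ on $(0,m]$. On $[m,\infty)$ let $\tilde G$ be the inverse of the increasing, unbounded map $g\mapsto m+\int_0^g\nu$. Since $\int_m^\infty e^{-\tilde G}=\int_0^\infty e^{-g}\nu(g)dg\le m$, we can normalize $e^{-\tilde G}$ to a positive unimodal density, proportional to $f$ on $(0,m]$.

Consider $W$ and $\ell$ for this density, with $\Delta\ge m$ and $g=\tilde G(\Delta)$. The variable $U=\tilde G(\Delta+W)-g$ has density proportional to $e^{-u}\nu(g+u)$. As $\nu$ is nonincreasing, $U$ is stochastically smaller than a unit exponential variable, and
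\[
W=\int_0^U\nu(g+u)\,du\le\nu(g)\,U .
\]
Let $G_0$ equal $G$ on $(0,m]$ and zero beyond. It is nonincreasing and at most $\tilde G$. Therefore
\[
\E\{\tilde G(W)\}\ge\int_0^\infty e^{-u}G_0(\nu(g)u)\,du\ge\frac{\bar G(\nu(g))}{e}\ge g+2 .
\]
It follows that $\E\{\ell(W)\}=g+\E\{U\}-\E\{\tilde G(W)\}\le-1$. Thm.~\ref{thm:criterion} gives $\DFA<\DML$.

\section{Proofs of Theorem \ref{thm:gap}-{\em ii}) and Corollary \ref{cor:delay}-{\em ii})}\label{app:gap}

Here $\Delta$ is large, $h$ stands for $h(\Delta)$, and $C$ denotes positive constants that depend only on $f$.

{\em Preliminary bounds.} Since $V$ is concave and $f$ is integrable, $V$ is nondecreasing. Write $\ell(w)=-c/w+R(w)$, where
\[
R(w)=V(w+\Delta)-V(w)+\frac{c}{w+\Delta}.
\]
We have $V'\le V'(1)$ on $[1,\infty)$, and $-V(w)\le C+k\log(1/w)$ on $(0,1)$. Hence
\begin{equation}\label{eq:R}
0\le R(w)\le C\big(\Delta+\log^+(1/w)\big).
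\end{equation}
Beyond $\max\{1,m\}$ we have $0\le-f'/f\le V'(1)$, which gives
\begin{equation}\label{eq:q}
he^{-Cw}\le q(w)\le h,\qquad e^{-C\Delta}\le f(\Delta)\le h\le C .
\end{equation}
The last inequality follows by integrating the first.

Set $B=\Delta+\log(1/\eta)$. By \eqref{eq:etabound}, $\eta B^2\to0$. We use $I_\Delta(\eta)=0$, and split the expectation at $w=1/f(\Delta)$, to obtain
\begin{align}
\E\{R(W);W>\eta\}&=\E\{c/W;W>\eta\}\nonumber\\
&\le ch\log\frac{1}{\eta f(\Delta)}+cf(\Delta)\le ChB.\label{eq:ER}
\end{align}

{\em Rescaling $\varphi$.} Fix $t>0$, and put $s=t\eta/c$ and $\chi(v)=e^v-1-v$. Using $I_\Delta(\eta)=0$ again,
\begin{align}
\varphi(s)-1={}&\E\{e^{s\ell(W)}-1;W\le\eta\}\nonumber\\
&+\E\{\chi(s\ell(W));W>\eta\}.\label{eq:split}
\end{align}
The first term, divided by $h\eta$, equals
\[
\int_0^1\frac{q(\eta u)}{h}\Big(e^{-t/u+sR(\eta u)}-1\Big)du .
\]
By \eqref{eq:R}, $sR(\eta u)\le Cs(B+1/u)$. This tends to zero for each $u$, and for large $\Delta$ it is at most $1+t/u$ for all $u$. By \eqref{eq:q} and bounded convergence, the integral tends to $\int_0^1(e^{-t/u}-1)du$.

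For the second term, note that $0\le sR(w)\le CsB\to0$ uniformly in $w>\eta$. The mean value theorem gives
\[
|\chi(v+z)-\chi(v)|\le2z(|v|+z),\qquad v\le0\le z\le1 .
\]
So replacing $s\ell(W)$ by $-sc/W$ changes the second term by at most
\[
2s^2\,\E\{R(W)(c/W+R(W));W>\eta\}\le Cs^2hB^2,
\]
where we used \eqref{eq:R} and \eqref{eq:ER}. This error is $o(h\eta)$. After the replacement, the term divided by $h\eta$ is
\[
\int_1^\infty\frac{q(\eta u)}{h}\,\chi(-t/u)\,du\ \to\ \int_1^\infty\chi(-t/u)\,du,
\]
by dominated convergence, since $0\le\chi(-t/u)\le t^2/(2u^2)$. We conclude that $(\varphi(t\eta/c)-1)/(h\eta)$ tends to
\[
\Phi(t)=\int_0^1(e^{-t/u}-1)\,du+\int_1^\infty\chi(-t/u)\,du .
\]
Here $\Phi(0+)=0$. Differentiating and substituting $v=t/u$, we get from \eqref{eq:E1}
\[
\Phi'(t)=-E_1(t)+\int_0^t\frac{1-e^{-v}}{v}\,dv=\log t+\gamma .
\]
Thus $\Phi(t)=t(\log t+\gamma-1)$. Its unique minimum is $-e^{-\gamma}$, attained at $t=e^{-\gamma}\in(1/4,1)$.

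The rescaled functions are convex in $t$, so their convergence is uniform on $[1/4,1]$. For large $\Delta$ their value at $e^{-\gamma}$ is below their values at both endpoints. By convexity, their global minimum then lies in this interval. Hence
\[
\min_{0\le s\le1}\varphi(s)=1-\big(e^{-\gamma}+o(1)\big)h\eta .
\]
Since $h\eta\to0$, Proposition~\ref{prop:chernoff} gives \eqref{eq:gap}.

{\em The least delay.} Fix $t>0$ and let $\delta=t\eta$. From \eqref{eq:K},
\begin{align*}
K(\delta)-\DFA={}&-\log\Pr\{W>\delta\}+\int_0^\delta f(w)\ell(w)\,dw\\
&+S(\delta)\log S(\delta)+F(\delta)\log S(\Delta+\delta).
\end{align*}
By \eqref{eq:q}, the first term is asymptotic to $h\delta$, and $S(\Delta+\delta)\ge e^{-C\Delta}$. For $w\le\delta$ we have $f(w)\le w^{-k}e^{-c/w}$ and $|\ell(w)|\le C(\Delta+1/w)$. The other three terms are therefore $O(\Delta e^{-c/(2\delta)})$. This is $o(h\delta)$, because $h\ge e^{-C\Delta}$ while $1/\delta$ grows at least exponentially in $\Delta$.

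So $K(t\eta)-\DFA\sim th\eta$. Comparing with \eqref{eq:gap}, for large $\Delta$ we have $K(t\eta)<\DML$ if $t<e^{-\gamma}$, and $K(t\eta)>\DML$ if $t>e^{-\gamma}$. As $K$ is nondecreasing, $\delta^*/\eta\to e^{-\gamma}$.

\begin{thebibliography}{11}

\bibitem{source} Y. Murin, M. Chowdhury, N. Farsad, and A. Goldsmith, ``Diversity gain of one-shot communication over molecular timing channels,'' in {\em Proc. IEEE GLOBECOM}, 2017, arXiv:1709.07976.

\bibitem{order} Y. Murin, N. Farsad, M. Chowdhury, and A. Goldsmith, ``Exploiting diversity in molecular timing channels via order statistics,'' arXiv:1801.05567, 2018.

\bibitem{optdet} Y. Murin, N. Farsad, M. Chowdhury, and A. Goldsmith, ``Optimal detection for diffusion-based molecular timing channels,'' arXiv:1709.02977, 2017.

\bibitem{sri} K. V. Srinivas, A. W. Eckford, and R. S. Adve, ``Molecular communication in fluid media: The additive inverse Gaussian noise channel,'' {\em IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.

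\bibitem{chernoff} H. Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' {\em Ann. Math. Statist.}, vol.~23, pp.~493--507, 1952.

\bibitem{hayashi} M. Hayashi, ``Limiting behavior of relative R\'enyi entropy in a non-regular location shift family,'' arXiv:math/0212077, 2002.

\bibitem{hayman} W. K. Hayman, {\em Meromorphic Functions}. Oxford: Clarendon Press, 1964.

\bibitem{stein} E. M. Stein, ``Note on the class $L\log L$,'' {\em Studia Math.}, vol.~32, pp.~305--310, 1969.

\bibitem{wald} A. Wald, ``Sequential tests of statistical hypotheses,'' {\em Ann. Math. Statist.}, vol.~16, pp.~117--186, 1945.

\bibitem{lalitha} A. Lalitha and T. Javidi, ``Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test,'' arXiv:1605.04851, 2016.

\bibitem{tung} T.-Y. Tung and U. Mitra, ``SPRT based transceiver for molecular communications,'' arXiv:1810.06730, 2018.

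\end{thebibliography}

\end{document}
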